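# A Short Charging Proof of a Corrected Revenue Guarantee for Level Balanced Task Offloading

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ma et al. proposed the algorithms LBA and LBR for revenue-driven online task offloading and claimed a competitive ratio of $2(1+\xi)\ln(d+1)$. Here $d$ is the largest number of process slots of an edge node and $\xi$ measures price variation. The claim is false under the printed assumptions, so we prove a corrected version. It assumes that the factor $1+\xi$ also bounds price variation between users of one node, that each demand is at least the capacity per slot of every node it can reach, and that every node has at least three slots (two if $d\ge4$). None of these conditions can be dropped for LBA. Under them, a short charging argument gives the smaller ratio $3(1+\xi)$, with no dual program or potential function. For LBR the bound holds in expectation. The claimed exponential tail also follows when rewards are bounded and the optimum is linear in the number of users. The printed algorithms can overload a node, so we give feasible alternatives that attain the claimed ratio under the same conditions, with $d\ge4$ in the integral case.

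---

## 1 INTRODUCTION

In mobile edge computing, users pay nearby edge nodes to run their tasks. Each node has a limited computing capacity and a limited number of process slots, and the provider must place each task before seeing the later ones. Maximizing the provider's income is the revenue-driven online task offloading (ROTO) problem of Ma et al. [1].

Their Level Balanced Allocation (LBA) algorithm splits tasks among nodes, and their Level Balanced Rounding (LBR) algorithm rounds each split at random. Their main result is that LBA has competitive ratio

$$\Lambda=2(1+\xi)\ln(d+1),$$

and that LBR earns at least a $(1-\delta)/\Lambda$ fraction of the optimum with probability at least $1-e^{-\sigma n}$, where $n$ is the number of users [1, Theorems 3 and 4]. The proof sets up a dual program, derives a potential function from a differential equation, bounds its growth at each arrival, and then argues dual feasibility and weak duality.

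**This result is false under the assumptions printed in [1].** In fact, no feasible online algorithm has a finite ratio under them. We therefore prove the claimed inequalities under three corrected conditions, on prices, demands and slots. They are stated as (P), (D) and (S) in Section 3.3. For identical nodes, only the price condition goes beyond what [1] assumes or uses.

The proof rests on one observation: if a task is not allocated in full, then every node it can reach is either nearly full already or is filled by that task. The optimum's revenue from fully allocated tasks is charged to those tasks, and the rest is charged to these nodes.

The contributions are the following.

- Under (P), (D) and (S), two short lemmas give the ratio $3(1+\xi)$ for LBA, or $2.5(1+\xi)$ if every node has at least three slots. These bounds imply the ratio $\Lambda$.
- The same lemmas cover every run of LBR. They yield the claimed probability bound when rewards are bounded and the optimum is linear in $n$, two hypotheses that the proof in [1] also uses.
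- We show that LBA needs each of the three conditions, and that both printed algorithms can exceed a capacity. Under the same conditions, we give feasible algorithms with ratio $\Lambda$, where the integral one requires $d\ge4$.

Section 2 credits earlier work, and Section 3 states the model and the conditions. Section 4 proves the main result. Section 5 treats feasibility, and Section 6 concludes.

## 2 RELATED WORK

We know of no earlier correction or second proof of the guarantee in [1]. The argument there has two gaps that matter here. First, its dual constraints are multiplied by indicators of the algorithm's own choices, so weak duality bounds only solutions that use the same user-node pairs. Second, it treats the rounding outcomes as independent, although each outcome changes the loads seen by later tasks.

The closest earlier argument to ours is the classical factor-two analysis of greedy allocation. See Karp et al. [2] for matching, Lehmann et al. [3] for submodular valuations, Mehta et al. [4] for budgeted allocation, and Niazadeh and Udwani [5] for a recent treatment. Charging to served requests and exhausted resources comes from this work. Those results do not apply directly, because LBA may abandon demand while capacity remains and LBR withdraws its fractional allocation. Lemma 1 handles both difficulties. Kalyanasundaram and Pruhs [6] and Buchbinder et al. [7] gave finer analyses of balancing and primal-dual algorithms, which we do not need.

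The supplementary results also use known ideas. Marchetti-Spaccamela and Vercellis [8] showed that online knapsack with arbitrary values has no finite ratio, and Theorem 1 adapts that obstruction. The one-coin knapsack rule in Section 5.2 is due to Böckenhauer et al. [9] and Han et al. [10]. We combine it with the device of filling knapsacks one after another, as in Chekuri and Khanna [11]. Ma, Simchi-Levi and Zhao [12] used independent randomization at each knapsack in a related model. Lemma 3 is a standard martingale Chernoff bound; see Freedman [13] and Kuszmaul and Qi [14]. All facts that we use are proved below.

## 3 MODEL AND PROBLEM FORMULATION

### 3.1 Computation Task Model

Users $u_1,\dots,u_n$ arrive in this order, each with one task. User $u_i$ reveals a demand $b_i>0$, a set $C(i)$ of reachable nodes, and a price $\alpha_{ij}>0$ per unit of demand for each $e_j\in C(i)$. The instance, including the finishing times of tasks, is fixed in advance. The algorithm does not know $n$, and its decisions are irrevocable.

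### 3.2 Edge Node Execution Model

The nodes are $e_1,\dots,e_m$. Node $e_j$ has capacity $B_j>0$ and $V_j\ge1$ process slots. We write

$$d=\max_jV_j,\qquad v=\min_jV_j .$$

The *price spread* $\rho$ is the largest ratio of two prices that belong to the same user or to the same node.

### 3.3 Problem Formulation

**Problem 1 (ROTO).** *Choose $y_{ij}\in\{0,1\}$ for $e_j\in C(i)$ to maximize the revenue $\sum_{i,j}\alpha_{ij}b_iy_{ij}$, subject to*

$$\sum_jy_{ij}\le1\quad\forall i,\qquad \sum_ib_iy_{ij}\le B_j\quad\forall j,\qquad \sum_i\lceil y_{ij}\rceil\le V_j\quad\forall j. \tag{1}$$

The relaxation ROTO-LP allows $y_{ij}\in[0,1]$. The two optima satisfy $\text{OPT}\le\text{OPT-LP}$. An algorithm has ratio $c$ if its expected revenue is at least $1/c$ of the relevant optimum on every instance.

We use the following conditions.

- **(P)** $\rho\le1+\xi$.
- **(D)** $b_i\ge B_j/V_j$ for every $i$ and every $e_j\in C(i)$.
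- **(S)** Either $v\ge3$, or $v=2$ and $d\ge4$.

In [1], the bound in (P) is imposed only on prices of the same user, and the bound in (D) only for some $e_j\in C(i)$. In place of (S), the proof there uses $d\ge3$. Condition (P) holds whenever all prices lie in an interval $[a,(1+\xi)a]$, as they do with $\xi=0.2$ in the experiments of [1].

**Theorem 1.** *Fix any $d$, and let $\xi=0$ and $V_j=d$ for all $j$. If only one of (P) and (D) is added to the assumptions of [1], then no feasible online algorithm has a finite ratio, even if it is fractional and randomized.*

**Proof.** Tasks arrive in $N$ rounds of $d$ tasks each, and none finishes before the last arrival. We use two families.

- *Family A, satisfying (D).* There is one node, with $B_1=d$. Tasks of round $t$ have demand $1$ and price $2^t$.
- *Family B, satisfying (P).* There are two nodes, with $B_1=d2^N$ and $B_2=1$. Tasks of round $t$ have demand $2^t$ and reach both nodes at price $1$.

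Both satisfy the assumptions of [1]. In both, the optimum for the first $t$ rounds is at least $d2^t$.

Let $x_s$ be the expectation of $\frac1d\sum_iy_{i1}$, summed over the tasks of round $s$. The slot constraint gives $\sum_sx_s\le1$. The expected revenue from the first $t$ rounds is at most $1+d\sum_{s\le t}2^sx_s$, and

$$\sum_{t=1}^N\frac{1+d\sum_{s\le t}2^sx_s}{d2^t}\le1+2\sum_sx_s\le3 .$$

Hence, for some $t$, the instance that ends after round $t$ forces a ratio of at least $N/3$. □

## 4 ALGORITHMS AND ANALYSIS

We recall the algorithms (Section 4.1), prove the guarantees for LBA (Section 4.2) and LBR (Section 4.3), and show that (S) is needed (Section 4.4).

### 4.1 The Online Algorithms

#### 4.1.1 Preliminaries

**Definition 1 (Level and move-up energy [1]).** *A node $e_j$ with current load $\Omega_j$ has level*

$$L_j=d-V_j+\lfloor V_j\Omega_j/B_j\rfloor .$$

*Its move-up energy $\mu_j$ is the least additional load that raises its level by one.*

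For $v\ge2$, put $\kappa=v/(v-1)$. The definition gives

$$\mu_j\le B_j/V_j,\qquad L_j\ge d\iff B_j\le\Omega_j,\qquad L_j\ge d-1\implies B_j\le\kappa\Omega_j. \tag{2}$$

#### 4.1.2 The Level Balanced Procedure

When $u_i$ arrives, the procedure LB computes shares $\omega_{ij}$ of its demand. *Moving* $x$ units to $e_j$ subtracts $x$ from the remaining demand $b'$ and adds $x$ to both $\omega_{ij}$ and $\Omega_j$.

**Algorithm 1. The procedure LB of [1]**

1. Set $b'\gets b_i$, $Q\gets\emptyset$, and $\omega_{ij}\gets0$ for all $j$.
2. While $b'>0$ and some node of $C(i)$ has level below $d$, repeat lines 3–6.
3. Choose $e_h\in C(i)$ with $(L_h,\mu_h)$ lexicographically least.
4. If $b'\ge\mu_h$, move $\mu_h$ units to $e_h$, and add $e_h$ to $Q$ if its new level is below $d$.
5. Otherwise, if $Q\ne\emptyset$, move the remaining $b'$ units to the nodes of $Q$ in equal parts.
6. Otherwise, stop.

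**LBA** keeps these shares and sets $y_{ij}=\omega_{ij}/b_i$. **LBR** withdraws them and places the whole task on one node, choosing $e_j$ with probability $\omega_{ij}/b_i$. It rejects the task with the remaining probability. In both algorithms, a finished task releases its load and its revenue is kept.

Where the pseudocode and the text of [1] differ, we follow the text. Thus the choice in line 3 is over $C(i)$, levels always reflect current loads, and the loop ends once all reachable nodes are full. Also, $\mu_j$ follows the verbal definition and worked example of [1]. The displayed formula there agrees with them only when $V_j=d$.

#### 4.1.3 Example

On Family A, both algorithms serve the first round and nothing else. They earn $2d$ against an optimum of $d2^N$, which refutes Theorem 3 of [1]. Disjoint copies, for one large fixed $N$, refute its Theorem 4 for arbitrarily large $n$.

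On Family B with $d\ge2$, the first task raises $e_2$ by one level, and line 5 then sends the rest of the task there. Both algorithms thus put load $2$ on a node of capacity $1$. They reject every other task before round $N$. So both need (D) as well as (P), and neither always respects capacities.

### 4.2 Competitive Analysis of LBA

In this subsection and the next, assume (D) and $v\ge2$, and put

$$c=\rho(1+\kappa)=\rho\Big(2+\frac1{v-1}\Big).$$

Fix any run of LBA or LBR. Let $\Omega_j^i$ be the load of $e_j$ just before $u_i$ arrives. Call $u_i$ *complete* if $\sum_j\omega_{ij}=b_i$, and *short* otherwise.

**Lemma 1.** *If $u_i$ is short, then $B_j\le\kappa\Omega_j^i+\omega_{ij}$ for every $e_j\in C(i)$.*

**Proof.** If LB ends at line 2, every node of $C(i)$ has level at least $d$, so $B_j\le\Omega_j^i+\omega_{ij}$.

Otherwise it ends at line 6, with $Q$ empty. Its first iteration executed line 4, because $\mu_h\le B_h/V_h\le b_i$. The node raised in that iteration did not enter $Q$, so it started at level $d-1$. It was a lowest node of $C(i)$. Hence every $e_j\in C(i)$ started at level at least $d-1$, and (2) gives $B_j\le\kappa\Omega_j^i$. □

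Let $R_j$ be the revenue earned at $e_j$ during the run, and let $R=\sum_jR_j$. Let $F=\sum_{i,j}\alpha_{ij}\omega_{ij}$ be the value of all shares computed during the run.

**Lemma 2.** $\text{OPT-LP}\le\rho(F+\kappa R)$.

**Proof.** Fix an optimal solution. From a complete user $u_i$ it earns at most

$$b_i\max_j\alpha_{ij}\le\rho\sum_j\alpha_{ij}\omega_{ij}. \tag{3}$$

All its other revenue is earned at nodes that some short user can reach. For each such node $e_j$, choose one such user $u_s$, and let $a_j$ be the highest price at $e_j$. Every price at $e_j$ is at least $a_j/\rho$, so $a_j\Omega_j^s\le\rho R_j$. By Lemma 1, the optimal solution earns at $e_j$ at most

$$a_jB_j\le a_j(\kappa\Omega_j^s+\omega_{sj})\le\rho(\kappa R_j+\alpha_{sj}\omega_{sj}). \tag{4}$$

Add (3) over complete users and (4) over these nodes. Each $R_j$ and each term of $F$ occurs at most once. □

**Theorem 2.** *Under (D) and $v\ge2$, LBA earns at least $\text{OPT-LP}/c$. Under (P), (D) and (S), we have $c<\Lambda$, so LBA has ratio $2(1+\xi)\ln(d+1)$.*

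**Proof.** For LBA we have $F=R$, so Lemma 2 gives the first claim. If $v\ge3$, then $1+\kappa\le5/2<2\ln4\le2\ln(d+1)$. If $v=2$ and $d\ge4$, then $1+\kappa=3<2\ln5\le2\ln(d+1)$. Now use $\rho\le1+\xi$. □

### 4.3 Analysis of LBR

Lemma 2 already covers every run of LBR. It remains to compare $R$ with $F$.

**Lemma 3.** *Let $X_1,\dots,X_N\in[0,M]$ be adapted to a filtration $(\mathcal H_t)$. Put $F_t=E[X_t\mid\mathcal H_{t-1}]$, $R=\sum_tX_t$ and $F=\sum_tF_t$. If $\max(F,R)\ge T$ always holds for a constant $T\ge0$, then for every $\delta\in(0,1)$,*

$$\Pr\big(R<(1-\delta)T\big)\le e^{-\delta^2T/(2M)} .$$

**Proof.** Scale so that $M=1$, and put $\lambda=\delta-\delta^2/2$. For $x\in[0,1]$ we have $e^{-\delta x}\le1-\delta x+\delta^2x^2/2\le1-\lambda x$. Hence $E[e^{-\delta X_t}\mid\mathcal H_{t-1}]\le e^{-\lambda F_t}$, and successive conditioning gives $E[e^{\lambda F-\delta R}]\le1$.

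If $R<(1-\delta)T$, then $F\ge T$, so $\lambda F-\delta R\ge\delta^2T/2$. Markov's inequality finishes the proof. □

From now on, $M=\max_{i,j}\alpha_{ij}b_i$ is the largest reward of a single task.

**Theorem 3.** *Under (D) and $v\ge2$, the revenue $R$ of LBR satisfies $E[R]\ge\text{OPT}/c$ and, for every $\delta\in(0,1)$,*

$$\Pr\Big(R<(1-\delta)\frac{\text{OPT}}c\Big)\le\exp\Big(-\frac{\delta^2\,\text{OPT}}{2cM}\Big). \tag{5}$$

*If also (P) and (S) hold and $\text{OPT}\ge\gamma nM$ for a constant $\gamma>0$, then*

$$\Pr\Big(R<(1-\delta)\frac{\text{OPT}}{2(1+\xi)\ln(d+1)}\Big)\le e^{-\sigma n},\qquad\sigma=\frac{\gamma\delta^2}{2c}.$$

**Proof.** Let $X_i$ be the revenue from $u_i$. The earlier random choices determine the shares $\omega_{ij}$, and given those choices $X_i$ has mean $\sum_j\alpha_{ij}\omega_{ij}$. Thus $F$ and $R$ have the same meaning in Lemmas 2 and 3, and $E[F]=E[R]$.

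Taking expectations in Lemma 2 gives the first claim. Lemma 2 also gives $\max(F,R)\ge\text{OPT}/c$ on every run, so Lemma 3 gives (5). The last claim follows from $c<\Lambda$. □

The hypothesis $\text{OPT}\ge\gamma nM$ makes explicit what the proof in [1] uses. That proof applies the Chernoff bound for variables in $[0,1]$ and needs a linear lower bound on OPT, written there as $\text{OPT}=\mathcal O(n)$.

### 4.4 Discussions

- *The factor $1-\delta$.* Under (P) and (S) we have $c\le\frac{14}{15}\Lambda$. Taking $\delta=1/15$ in (5) therefore bounds $\Pr(R<\text{OPT}/\Lambda)$ itself. This is the form of the guarantee announced in the introduction of [1].

- *Dependence on prices.* On Family A the ratio of both algorithms equals $\rho$. The linear dependence of $c$ on $\rho$ is therefore unavoidable for them.

- *Condition (S) is exact for LBA.* The following instances have unit prices and satisfy (D). An unreachable node can be added to obtain any $d\ge v$. Let $\varepsilon>0$ be small.

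  For $v=1$, take one-slot nodes of capacities $\varepsilon$ and $1$, and one unit task that reaches both. LBA fills the small node and stops. It earns $\varepsilon$, while the optimum is $1$.

  For $v=2$, take two-slot nodes with $B_1=B_2=2$ and $B_3=B_4=2\varepsilon$. First, $e_3$ and $e_4$ each receive a task of demand $\varepsilon$ that reaches no other node. Next comes a unit task reaching $\{e_1,e_2\}$, which LBA puts on $e_1$, say. Last come two unit tasks reaching $\{e_1,e_3\}$ and $\{e_1,e_4\}$. For each of them, LBA fills the small node and stops. It earns $1+4\varepsilon$, while the optimum is at least $3$. Since $2\ln(d+1)<3$ for $d\le3$, the ratio $\Lambda$ fails for every pair $(v,d)$ outside (S).

## 5 FEASIBILITY

Theorems 2 and 3 bound the revenue of the algorithms of [1], which can overload a node. This section gives algorithms that satisfy (1). It is not needed for those two theorems. Since (1) sums over all users, the algorithms below never release resources.

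### 5.1 A Feasible Algorithm for ROTO-LP

Run LBA. Whenever the shares of a task would overload a node, undo them and proceed as follows. Let $A$ be the set of nodes of $C(i)$ with level at most $d-2$. Write $r_j=B_j-\Omega_j$ and $r(S)=\sum_{e_j\in S}r_j$.

- If $r(A)<b_i$, set $\omega_{ij}=r_j$ on $A$.
- Otherwise, choose an inclusion-minimal $S\subseteq A$ with $r(S)\ge b_i$, and set $\omega_{ij}=b_ir_j/r(S)$ on $S$.

All other shares are zero.

**Theorem 4.** *Under (D) and $v\ge2$, this algorithm is feasible for ROTO-LP and earns at least $\text{OPT-LP}/c$. In particular, it has ratio $\Lambda$ under (P), (D) and (S).*

**Proof.** The first two constraints of (1) hold by construction. Thus $L_j$ starts at $d-V_j$ and never exceeds $d$. For the slot constraint, it suffices to show that every positive share raises the level of its node.

For shares from LB this holds by line 4. In a replacement, each node of $A$ has $r_j\ge\mu_j+B_j/V_j\ge2\mu_j$, which settles the case $r(A)<b_i$. If $|S|=1$, the share is $b_i\ge\mu_j$. If $|S|\ge2$, split $S$ into two nonempty parts. By minimality each has room less than $b_i$, so $r(S)<2b_i$ and $\omega_{ij}>r_j/2\ge\mu_j$.

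A replacement leaves $u_i$ short only if it fills every node of $A$. The other nodes of $C(i)$ satisfy $B_j\le\kappa\Omega_j^i$ by (2). The conclusion of Lemma 1 therefore still holds, and the proof of Lemma 2 applies with $F=R$. □

### 5.2 A Feasible Algorithm for ROTO

Here we replace LBR by a different rule. Each node tosses an independent fair coin at the start. An arriving task is offered to the nodes $e_j\in C(i)$ with $b_i\le B_j$, in increasing order of $j$, until one accepts it.

The *critical* task of $e_j$ is the first one that brings the total demand offered to $e_j$ above $B_j$. On heads, $e_j$ accepts all offers before its critical task, or all offers if there is none. On tails, it accepts only its critical task.

**Theorem 5.** *Under (D), this algorithm is feasible for ROTO. Its revenue satisfies $E[R]\ge\text{OPT}/(3\rho)$ and, for every $\delta\in(0,1)$,*

$$\Pr\Big(R<(1-\delta)\frac{\text{OPT}}{3\rho}\Big)\le\exp\Big(-\frac{\delta^2\,\text{OPT}}{6\rho dM}\Big).$$

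*If also (P) holds and $d\ge4$, then $3\rho<\Lambda$.*

**Proof.** Capacities are respected by construction. By (D), node $e_j$ then holds at most $V_j$ tasks, and its revenue $R_j$ is at most $dM$.

The coins of $e_1,\dots,e_{j-1}$ determine the offers to $e_j$. Let $W_j$ be their total demand, let $F_j$ be the mean of $R_j$ given those coins, and put $F=\sum_jF_j$. The demands accepted on heads and on tails add up to at least $\min(B_j,W_j)$. With $a_j$ the highest price at $e_j$, this gives

$$a_j\min(B_j,W_j)\le2\rho F_j .$$

An optimal solution earns at most $\rho R$ from the tasks that the algorithm accepts. The other tasks that it places on $e_j$ were all offered to $e_j$, so their total demand is at most $\min(B_j,W_j)$. Hence $\text{OPT}\le\rho(R+2F)$ on every run. The two bounds follow by taking expectations and by applying Lemma 3 to $R_1,\dots,R_m$ with $T=\text{OPT}/(3\rho)$. Finally, $3<2\ln5$. □

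We do not claim the ratio $\Lambda$ for a feasible integral algorithm when $d=3$.

## 6 CONCLUSION

The guarantee claimed in [1] fails under its printed assumptions. Under (P), (D) and (S), each of which LBA needs, it follows from inspecting how LB stops and adding two inequalities. The resulting ratio is at most $3(1+\xi)$, however large $d$ is. The same argument covers every run of LBR and gives the claimed tail bound when rewards are bounded and the optimum is linear in $n$.
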